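# Selective CQ-type algorithms for the split feasibility problem with several operators: a separate oracle bound for every set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the problem of finding a point of a bounded closed convex set $C$ whose images under bounded linear operators $A_1,\dots,A_m$ lie within prescribed distances of closed convex sets $Q_1,\dots,Q_m$. The set $C$ and the operators are given explicitly, and only the projections onto the sets $Q_i$ are counted. We construct a deterministic algorithm which, for all $i$ simultaneously, projects onto $Q_i$ only $O(N_i\log 2m)$ times. The number $N_i$ is determined by the singular values of $A_i$, the $i$-th tolerance and the radius of $C$. If the space containing $Q_i$ is infinite-dimensional, every deterministic method needs at least $N_i/300-1$ such projections in the worst case, even when the other constraints are absent. For two operators, both counts are therefore optimal up to absolute constants. We prove corresponding results for sub-level sets given by values and bounded subgradients.

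*Key words and phrases.* Split feasibility problems, CQ algorithms, oracle complexity, cutting planes.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $C\subseteq H$ and $Q_i\subseteq H_i$ be nonempty closed convex sets, and let $A_i:H\to H_i$ be bounded linear operators. We consider the problem of finding

$$x\in C\quad\text{with}\quad A_ix\in Q_i\quad(i=1,\dots,m).\tag{1.1}$$

For $m=1$ this is the *split feasibility problem* of Censor and Elfving [5], which is usually solved by Byrne's CQ algorithm [4]. See [18] for general $m$. Jailoka, Suanoom, Khuangsatung and Suantai [12] treated $m=2$ by the iteration

$$x_{k+1}=P_C\Big[(1-\beta_k)\Big(x_k-\frac{\lambda_k}{2}\sum_{i=1}^2A_i^*(I-P_{Q_i})A_ix_k\Big)\Big],\tag{1.2}$$

with a stepsize modelled on that of López et al. [15]. They proved strong convergence to the minimum-norm solution. Since projections can be hard to compute, they also gave a relaxed version for sub-level sets, and in [12, Remark 3.2] they proposed passing to finite families of operators.

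Every step of (1.2) projects onto every set. Each set is therefore used as often as the hardest constraint demands. In this paper we examine how much of that work is necessary. We regard $C$ and the operators as known, and we count the calls to each $Q_i$ separately. All other computation is free.

Several lines of earlier work are relevant. Primal-dual methods reach accuracy $\varepsilon$ in a number of steps proportional to an operator norm divided by $\varepsilon$ [7]; see [17, 20] for lower bounds of this type. Sliding methods [14] separate the costs of two oracles in terms of Lipschitz constants. Karmarkar, O'Carroll and Sidford [13] exploit the decay of singular values in the opposite model, where the convex terms are known and matrix-vector products are counted. Recent cutting-plane methods adapt to the dimension of a single objective [11, 21].

The closest result is due to Dong, Jiang, Lee, Padmanabhan and Ye [9]. They minimize a sum of convex functions, the $i$-th depending on $d_i$ variables, with a *total* number of oracle calls that is nearly linear in $\sum_i d_i$. A weighted version appears in [10]. These bounds are finite-dimensional, and they do not control all the individual counts at once.

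This leaves two questions.

1. Can (1.1) be solved while each $Q_i$ is used only about as often as would be necessary if it were the only unknown set?
2. Does this remain possible when $m$ is large, and when the sets are sub-level sets accessed through subgradients?

We answer both questions affirmatively for deterministic methods, up to a factor $O(\log 2m)$. Suppose that $C$ lies in the ball of radius $R$ about the origin and that $\varepsilon_i$ is the tolerance for the $i$-th constraint. Let $N_i$ be the least positive integer $n$ such that

$$\sum_{j\ge1}\log_+\frac{R\,\sigma_j(A_i)}{n\,\varepsilon_i}\le n,\tag{1.3}$$

where $\sigma_j$ denotes the $j$-th singular value. Our algorithm makes $O(N_i\log 2m)$ projections onto $Q_i$ for every $i$, and $O(\sum_iN_i)$ projections altogether. No relation between the operators is assumed. When $\dim H_i=\infty$, order $N_i$ projections are necessary for the $i$-th constraint alone, in the worst case over $C$ and $Q_i$.

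Sect. 2 contains two auxiliary lemmas. The algorithm and the main theorem are in Sect. 3, and the relaxed version is in Sect. 4. In Sect. 5 we prove the lower bounds and give examples.

## 2. PRELIMINARIES

For a bounded linear operator $T$, put $\sigma_j(T)=\inf\{\|T-F\|:\operatorname{rank}F<j\}$. These numbers are the singular values when $T$ is compact, and always $\sigma_j(T^*)=\sigma_j(T)$. With $\log_+=\max\{\log,0\}$, define

$$h(T,\tau)=\sum_{j\ge1}\log_+\frac{\sigma_j(T)}{\tau},$$

$$N(T)=\min\{n\ge1:h(T,n)\le n\},\qquad N'(T)=\min\{n\ge1:h(T,\sqrt n)\le n\},$$

where $n$ ranges over the integers. Thus (1.3) defines $N_i=N(RA_i/\varepsilon_i)$.

We write $g\otimes g$ for the operator $v\mapsto\langle g,v\rangle g$. For a finite family $g=(g_1,\dots,g_k)$ of vectors, put

$$\Delta(g)=\log\det\Big(I+\sum_lg_l\otimes g_l\Big)=\log\det\big(I+\operatorname{Gram}(g)\big).$$

Operations on families are understood termwise.

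**Lemma 2.1.** *The following statements hold.*

1. $\Delta(g)\le\sum_l\|g_l\|^2$. *Moreover, $\Delta(g)$ does not increase if the $g_l$ are multiplied by scalars in $[-1,1]$, or if one orthogonal projection is applied to all of them.*
2. $\Delta(g+g')\le2\Delta(g)+2\Delta(g')$ *and* $\Delta(g\oplus g')\le\Delta(g)+\Delta(g')$.
3. $\Delta(Tg/\tau)\le\Delta(g)+2h(T,\tau)$ *for every* $\tau>0$.

*Proof.* Part 1 follows from $\log\det(I+U)\le\operatorname{tr}U$ and the monotonicity of the determinant on positive definite matrices. Part 2 follows from

$$\operatorname{Gram}(g+g')\preceq2\operatorname{Gram}(g)+2\operatorname{Gram}(g')$$

and the inequality $\det(I+U+V)\le\det(I+U)\det(I+V)$ for $U,V\succeq0$.

For part 3, let $G$ be the operator with columns $g_l$. Horn's inequalities [2] state that $\prod_{j\le l}\sigma_j(TG)\le\prod_{j\le l}\sigma_j(T)\sigma_j(G)$ for every $l$. Since $t\mapsto\log(1+e^{2t})$ is convex and increasing, we get

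$$\Delta(Tg/\tau)\le\sum_j\log\big(1+\sigma_j(T)^2\sigma_j(G)^2/\tau^2\big)\le\Delta(g)+2h(T,\tau).\qquad\square$$

We shall use three classical facts in finite dimensions.

- If a finite measure has support with nonempty interior and an everywhere finite Laplace transform, then the gradient of its log-Laplace transform is a diffeomorphism onto the interior of the convex hull of the support [1].
- For a log-concave probability density, a closed half-space containing the barycentre has measure at least $1/e$ (Grünbaum's inequality, see [16]).
- If $(Z_l)$ is a centred Gaussian vector, then $\mathbb P(|Z_l|\le1\text{ for all }l)\ge\prod_l\mathbb P(|Z_l|\le1)$ (Šidák [19]).

Let $K=\{v\in W:\langle g_l,v\rangle\ge b_l,\ l=1,\dots,k\}$ be a polyhedron in a Hilbert space $W$. We call $u$ *deep* in $K$ if $\langle g_l,u\rangle\ge b_l+1$ for every $l$. Define

$$Z_K(\theta)=\int_{K\cap V}e^{\langle\theta,v\rangle}\,d\mathcal N_V(v),\qquad\Phi_K(u)=\sup_{\theta\in W}\big(\langle\theta,u\rangle-\log Z_K(\theta)\big).$$

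Here $\mathcal N_V$ is the standard Gaussian measure on a finite-dimensional subspace $V$ containing $\theta$ and the $g_l$. The integral does not depend on the choice of $V$. The convex function $\Phi_K$ is a Gaussian form of the entropic barrier of Bubeck and Eldan [3]. Note that $\Phi_W(u)=\frac12\|u\|^2$.

**Lemma 2.2.** *Let $u$ be deep in $K$. Then $\Phi_K$ is continuously differentiable near $u$, and the following statements hold.*

1. $\Phi_K(u)\le\frac12\|u\|^2+8\Delta(g)+10^{-4}k$.
2. *If $g_0\ne0$ and $K'=K\cap\{v:\langle g_0,v-u\rangle\ge0\}$, then*
$$\Phi_{K'}(u')\ge\Phi_K(u)+\langle\nabla\Phi_K(u),u'-u\rangle+\tfrac14\qquad(u'\in W).$$

*Proof.* Let $V_0$ be the span of the $g_l$. Then $\Phi_K$ is the sum of its finite-dimensional version on $V_0$ and $\frac12\|P_{V_0^\perp}\cdot\|^2$. The first fact above gives differentiability. It also shows that the supremum defining $\Phi_K(u)$ is attained at $\theta=\nabla\Phi_K(u)$, and that $u$ is the barycentre of the log-concave measure $e^{\langle\theta,v\rangle}1_K\,d\mathcal N_V$. We take $V$ large enough to contain $\theta$, $u$ and all the normals.

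By Grünbaum's inequality, $Z_{K'}(\theta)\le(1-1/e)Z_K(\theta)\le e^{-1/4}Z_K(\theta)$. Inserting this $\theta$ in the definition of $\Phi_{K'}$ proves part 2.

For part 1, let $B=\{v\in V:|\langle g_l,v\rangle|\le1\text{ for }1\le l\le k\}$. Since $u+B\subseteq K$ and $B=-B$,

$$Z_K(\theta)\ge e^{\langle\theta,u\rangle-\|u\|^2/2}\int_Be^{\langle\theta-u,v\rangle}d\mathcal N_V(v)\ge e^{\langle\theta,u\rangle-\|u\|^2/2}\mathcal N_V(B).$$

Put $J=I+16\sum_{l=1}^kg_l\otimes g_l$. The density of $\mathcal N_V$ is at least $(\det J)^{-1/2}$ times the centred Gaussian density with covariance $J^{-1}$. Under the latter, each $\langle g_l,v\rangle$ has variance at most $1/16$. A standard normal variable lies in $[-4,4]$ with probability greater than $\exp(-10^{-4})$. Šidák's inequality therefore gives

$$-\log\mathcal N_V(B)\le\tfrac12\log\det J+10^{-4}k\le8\Delta(g)+10^{-4}k.\qquad\square$$

## 3. SELECTIVE CQ-TYPE ALGORITHM AND ITS COMPLEXITY RESULT

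In this section we work under the following assumptions.

- $C$ is a known nonempty closed convex subset of $\{x\in H:\|x\|\le R\}$.
- The operators $A_i$ are known, and each $Q_i$ is accessible only through $P_{Q_i}$.
- Tolerances $\varepsilon_i>0$ and weights $\pi_i>0$ with $\sum_i\pi_i=1$ are given.
- $\Gamma$ is the solution set of (1.1), which may be empty.

Replacing $C,A_i,Q_i$ by $C/R$, $RA_i/\varepsilon_i$, $Q_i/\varepsilon_i$, we normalize to $R=\varepsilon_i=1$. Put $f_i=\operatorname{dist}(\cdot,Q_i)$ and

$$N_i=N(A_i),\quad M=10^4,\quad\Lambda_i=10MN_i,\quad\beta_i=\sqrt{MN_i},\quad\rho_i=\|A_i\|+1.\tag{3.4}$$

Since $h(A_i,N_i)\le N_i$, we have $\rho_i\le N_ie^{N_i}+1\le e^{2N_i}$.

As in [9], we keep both outer and inner information. The outer information is a closed convex set $X$ with $\Gamma\subseteq X\subseteq C$. The inner information consists of finitely many *recorded* points $z\in H_i$ at which $f_i$ is known. It determines the sets

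$$E_i=\{(y,s)\in H_i\times\mathbb R:\ \|y\|\le1,\ |s|\le\rho_i,\ \langle y,z\rangle-s\le f_i(z)\text{ for all recorded }z\}.$$

Each $E_i$ contains $(0,0)$. Let $D$ be the set of tuples $(p_i,p_iy_i,p_is_i)_{i=1}^m$ such that $\sum_ip_i=1$, $p_i\ge\pi_i/2$, $(y_i,s_i)\in E_i$, and

$$\sum_ip_i\big(\langle y_i,A_ix\rangle-s_i\big)\ge\tfrac12\qquad\text{for all }x\in C.\tag{3.5}$$

The set $D$ is bounded, closed and convex, and it shrinks as points are recorded.

**Lemma 3.3.** *If $D=\emptyset$, then some $x\in C$ satisfies*

$$\max_i\max_{(y,s)\in E_i}\big(\langle y,A_ix\rangle-s\big)<1.\tag{3.6}$$

*Every $x\in C$ with this property satisfies $f_i(A_ix)<1$ for all $i$.*

*Proof.* Suppose that no $x\in C$ satisfies (3.6). Apply the minimax theorem to $C$ and the weakly compact convex set of tuples $(t_i,t_iy_i,t_is_i)_i$, where $t$ is a probability vector and $(y_i,s_i)\in E_i$. It gives such a tuple with $\sum_it_i(\langle y_i,A_ix\rangle-s_i)\ge1$ on $C$. The average of this tuple and $(\pi_i,0,0)_i$ belongs to $D$, so $D\neq\emptyset$.

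Next suppose that $x\in C$ and $f_i(A_ix)\ge1$. Take $y\in\partial f_i(A_ix)$ with $\|y\|\le1$, and put $s=\langle y,A_ix\rangle-1$. The subgradient inequality gives $(y,s)\in E_i$. Hence (3.6) fails. $\square$

The aim is thus to exhaust $D$ or $X$ without calling any one oracle too often. We use the following bookkeeping.

An *account* of constraint $i$ on a Hilbert space $W$ consists of a polyhedron $K\subseteq W$, a positive semidefinite finite-rank operator $S$, a *gain* $\gamma\ge0$ and a *weight* $w>0$. It is *fresh* if $K=W$, $S=0$ and $\gamma=0$. Its potential $\Psi$ and its value $F$ are

$$\Psi(u)=\Phi_K(u)+\|u\|^2-\tfrac12\langle u,(I+S)^{-1}u\rangle,\qquad F(u)=w\Big(1+\frac{\gamma-\Psi(u)}{\Lambda_i}\Big).\tag{3.7}$$

The function $\Psi$ is $1$-strongly convex, and a fresh account has $F\le w$. At a point $u$ that is deep in $K$, we allow two updates.

- A *cut* with normal $g\ne0$ replaces $K$ by $K\cap\{u':\langle g,u'-u\rangle\ge0\}$ and adds $1/4$ to $\gamma$.
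- A *penalty update* computes
$$\omega=\frac{4u}{M},\qquad\ell=\langle\omega,(I+S)^{-1}\omega\rangle,\qquad v=\frac{(I+S)^{-1}\omega}{\sqrt{1+\ell}},$$
and then adds $\omega\otimes\omega$ to $S$ and $\delta=\frac14\langle v,u\rangle^2$ to $\gamma$.

**Lemma 3.4.** *After either update, the new value satisfies*

$$F_{\rm new}(u')\le F(u)+\langle\nabla F(u),u'-u\rangle\qquad(u'\in W).\tag{3.8}$$

*In a penalty update, $\delta\le\|u\|^2/4$, and $\log\det(I+S)$ increases by at most $\frac8M(\delta+\frac14)$.*

*Proof.* For a cut, (3.8) follows from Lemma 2.2(2) and the convexity of the quadratic part of $\Psi$.

In a penalty update, the Sherman–Morrison formula shows that $(I+S)^{-1}$ decreases by $v\otimes v$. In particular $\|v\|\le1$, which gives the bound on $\delta$. By strong convexity,

$$\Psi_{\rm new}(u')-\Psi(u)-\langle\nabla\Psi(u),u'-u\rangle\ge\tfrac12\langle v,u-u'\rangle^2+\tfrac12\langle v,u'\rangle^2\ge\delta.$$

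This proves (3.8). Finally, $\langle v,u\rangle=\frac M4\,\ell/\sqrt{1+\ell}$, so the increase of the log-determinant is

$$\log(1+\ell)\le\frac{\ell}{\sqrt{1+\ell}}=\frac8M\sqrt\delta\le\frac8M\Big(\delta+\frac14\Big).\qquad\square$$

Each constraint has a *primal* account on $H$ and a *dual* account on $H_i\times\mathbb R$. Their values are denoted by $F_i^P,F_i^D$ and their weights by $w_i^P,w_i^D$. Define

$$\mathcal F(x)=\sum_i\pi_iF_i^P(\beta_ix),\qquad\mathcal G\big((p_i,p_iy_i,p_is_i)_i\big)=\sum_ip_iF_i^D(\beta_iy_i,s_i/\rho_i).$$

Both functions are concave, the second because it is a sum of perspectives of concave functions.

---

**Algorithm 1: Selective CQ-type algorithm**

**Initialization:** Set $X=C$. No point is recorded, and every account is fresh with weight $1$.

**Iterative Step:**

1. Choose a maximizer $x$ of $\mathcal F$ on $X$ and a maximizer $(p_j,p_jy_j,p_js_j)_j$ of $\mathcal G$ on $D$. By (3.5), some index $i$ satisfies $\langle y_i,A_ix\rangle-s_i\ge1/2$. Fix such an $i$, and write $y=y_i$, $s=s_i$.

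2. Make one projection, and compute
$$z=P_{Q_i}(A_ix+N_iy),\qquad e=\frac{A_ix-z}{N_i},\qquad\zeta=y+e,$$
$$a=\langle\zeta,A_ix-z\rangle,\qquad b=\langle y,z\rangle-s.$$

3. Record $z$ for constraint $i$, and replace $X$ by
$$\{x'\in X:a+\langle\zeta,A_i(x'-x)\rangle\le0\}.$$
If $X=\emptyset$, report that $\Gamma=\emptyset$ and stop. Otherwise, if $D=\emptyset$, return a point satisfying (3.6) and stop.

4. Put $u^P=\beta_ix$ and $u^D=(\beta_iy,s/\rho_i)$. Update the two accounts of constraint $i$.
   - If $a\ge b$, cut the primal account at $u^P$ with normal $-A_i^*\zeta/(\beta_ia)$, and make a penalty update of the dual account at $u^D$.
   - If $a<b$, cut the dual account at $u^D$ with normal $(-z/\beta_i,\rho_i)/b$, and make a penalty update of the primal account at $u^P$.

5. If the two gains of constraint $i$ sum to at least $4\Lambda_i$, close its current *stage*. That is, in each of its two accounts replace $w$ by $w(\frac12+\gamma/\Lambda_i)$, and then make the account fresh. Keep $X$ and all recorded points.

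Return to Step 1. Ties are resolved by any fixed rule.

---

The vector $\zeta$ is normal to $Q_i$ at $z$, so Step 3 preserves $\Gamma\subseteq X$. Moreover,

$$a+b=\langle y,A_ix\rangle-s+N_i\|e\|^2\ge\tfrac12+N_i\|e\|^2.$$

Consequently $d=\max\{a,b\}$ satisfies

$$d\ge\tfrac14,\qquad d^2\ge\tfrac12N_i\|e\|^2.\tag{3.9}$$

The next lemma is the key estimate. Apart from a small error and an application of $A_i$ or $A_i^*$, the normals used in one account are the selected points of the other account. The penalty updates bound the determinant of those points. This works for each constraint separately, however the other constraints move the selected points.

**Lemma 3.5.** *At initialization, and after every Step 4 or Step 5, the following holds for each $i$. The points $\beta_ix'$ with $x'\in X$ are deep in the primal polyhedron, and the points $(\beta_iy',s'/\rho_i)$ with $(y',s')\in E_i$ are deep in the dual polyhedron. At all these points, the corresponding potential is at most $\Lambda_i/2$.*

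*Proof.* We omit the index $i$. After Step 3, every $x'\in X$ and every $(y',s')\in E$ satisfy

$$-\langle\zeta,A(x'-x)\rangle\ge a,\qquad(s'-s)-\langle y'-y,z\rangle\ge b.$$

For the cut made in Step 4, this says that $\langle g,u'-u\rangle\ge1$. In particular $g\ne0$. Since $X$ and $E$ only shrink, the points in question remain deep.

Let $k$ be the number of calls to this constraint in its current stage, and let $G$ be the sum of its two gains. All the points in question have $\|u\|^2\le MN+1$. Each call adds $\frac14+\delta$ to $G$, where $0\le\delta\le(MN+1)/4$. Step 5 and Lemma 3.4 therefore give

$$k\le16\Lambda,\qquad G\le5\Lambda,\qquad\log\det(I+S)\le\frac{8G}M\le\frac{40\Lambda}M\tag{3.10}$$

in both accounts.

Consider first the primal cuts of the current stage. Their normals are

$$g=-\frac{A^*}{N}\Big(\frac1{4d}\cdot\frac{4\beta y}{M}+\frac{Ne}{\beta d}\Big).$$

By (3.9), we have $1/(4d)\le1$ and $\|Ne/(\beta d)\|^2\le2/M$. The vectors $4\beta y/M$ are the first components of the vectors $\omega$ used in the dual account. Lemma 2.1 and (3.10) yield

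$$\Delta(g)\le2N+\frac{80\Lambda}M+\frac{4k}M.$$

For a dual cut, the identity $z=Ax-Ne$ shows that the first component of the normal is

$$-\frac AN\Big(\frac1{4d}\cdot\frac{4\beta x}M\Big)+\frac{Ne}{\beta d}.$$

The vectors $4\beta x/M$ are the vectors $\omega$ used in the primal account. The scalar component of the normal has modulus at most $4\rho$. Hence

$$\Delta(g)\le4N+\frac{80\Lambda}M+\frac{4k}M+\log(1+16k\rho^2).$$

Using $\rho\le e^{2N}$ and $\Lambda=10^5N$, we obtain in both accounts

$$\Delta(g)\le8N+\frac{256\Lambda}M+\log(257\Lambda)\le0.026\Lambda.\tag{3.11}$$

Lemma 2.2(1) and (3.7) now give

$$\Psi(u)\le\tfrac32(MN+1)+0.208\Lambda+0.0016\Lambda<\Lambda/2.\qquad\square$$

By Lemmas 2.2 and 3.5, $\mathcal F$ and $\mathcal G$ are continuous and concave on the weakly compact convex sets $X$ and $D$. Initially $D$ contains $(\pi_i,0,-\pi_i)_i$. Thus the algorithm is well defined.

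**Lemma 3.6.** *At the start of every iteration, $\mathcal F\le1$ on $X$ and $\mathcal G\le1$ on $D$.*

*Proof.* The claim holds initially. Suppose that it holds at the start of an iteration.

By first-order optimality, the linearization of $\mathcal F$ at its maximizer is at most $1$ on $X$. The same is true of $\mathcal G$ on $D$. For a perspective $(p,pu')\mapsto pF(u')$, the linearization at $(\bar p,\bar pu)$ is

$$p\big(F(u)+\langle\nabla F(u),u'-u\rangle\big).$$

After Step 4, each summand of $\mathcal F$ and $\mathcal G$ is at most its previous linearization. This follows from (3.8) for the updated accounts and from concavity for the others. Since $X$ and $D$ have only shrunk, both bounds persist.

Suppose that a stage is then closed. By Lemma 3.5, each account concerned has value at least $w(\frac12+\gamma/\Lambda_i)$ at every point arising from $X$ or $D$. This number is its new weight, which bounds its new value from above. So Step 5 also preserves both bounds. $\square$

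We state the main theorem in the original scale.

**Theorem 3.1.** *Under the assumptions of this section, let $N_i=N(RA_i/\varepsilon_i)$ and $c=4\cdot10^6$. Algorithm 1 stops after finitely many steps. It either reports correctly that $\Gamma=\emptyset$, or returns $x\in C$ such that*

$$\operatorname{dist}(A_ix,Q_i)\le\varepsilon_i\qquad(i=1,\dots,m).$$

*The numbers $n_i$ of projections made onto the sets $Q_i$ satisfy*

$$\sum_{i=1}^m\pi_i\exp\Big(\frac{n_i}{cN_i}\Big)\le5.\tag{3.12}$$

*In particular, the choice $\pi_i=\frac1{2m}+\frac{N_i}{2\sum_jN_j}$ gives*

$$n_i\le cN_i\log(10m)\quad\text{for every }i,\qquad\sum_in_i\le4c\sum_iN_i.\tag{3.13}$$

*Proof.* The output is correct by Lemma 3.3 and the inclusion $\Gamma\subseteq X$.

Consider the start of any iteration. By Lemma 3.5, every account has value at least half its weight at the selected point. Lemma 3.6 and $p_i\ge\pi_i/2$ give

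$$\sum_i\pi_iw_i^P\le2,\qquad\sum_i\pi_iw_i^D\le4.$$

Closing a stage multiplies $w_i^Pw_i^D$ by $(\frac12+t)(\frac12+t')$, where $t,t'\ge0$ and $t+t'\ge4$. This factor is at least $9/4$. If constraint $i$ has closed $r_i$ stages, the Cauchy–Schwarz inequality yields

$$\sum_i\pi_i(3/2)^{r_i}\le\sum_i\pi_i\sqrt{w_i^Pw_i^D}\le\sqrt8.$$

Including the present iteration, constraint $i$ has received at most $16\Lambda_i(r_i+1)$ calls, by (3.10). Since $16\Lambda_i/(cN_i)=0.4<\log(3/2)$, the left side of (3.12) is at most $\frac32\sqrt8<5$. This holds after every iteration, so the algorithm stops.

The first bound in (3.13) follows from $\pi_i\ge1/(2m)$. Jensen's inequality gives $\sum_i\pi_in_i/N_i\le c\log5$, which implies the second. $\square$

The minimum-norm solution sought in [12] can also be recovered.

**Corollary 3.1.** *Suppose that $\Gamma\ne\emptyset$, and let $x^*=P_\Gamma0$. With at most $k+1$ runs of Algorithm 1, one obtains $x\in C$ that meets all the tolerances and satisfies $\|x\|\le\|x^*\|+2^{-k}R$. These points converge strongly to $x^*$ as $\max_i\varepsilon_i\to0$ and $k\to\infty$, however slowly $k$ grows.*

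*Proof.* Run the algorithm once on $C$. Then bisect $[0,R]$ $k$ times, using the sets $C\cap\{\|x\|\le r\}$. If such a set is empty or the run reports infeasibility, then $r<\|x^*\|$. Otherwise the run supplies a point of norm at most $r$ that meets the tolerances. This proves the norm bound.

By weak lower semicontinuity, every weak cluster point of the outputs lies in $\Gamma$ and has norm at most $\|x^*\|$. It therefore equals $x^*$. Weak convergence together with $\limsup\|x\|\le\|x^*\|$ gives strong convergence. $\square$

**Remark 3.1.** Several ingredients have earlier sources. Cutting through a barycentre is the centre-of-gravity method [17]. The shifted projection in Step 2 is the usual augmented Lagrangian step. Log-determinant potentials appear in the second-order perceptron [6], and multiplicative reweighting of constraints appears in Clarkson's algorithm [8].

## 4. SELECTIVE RELAXED CQ-TYPE ALGORITHM

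We now consider sub-level sets, as in [12, Sect. 4]. We keep the assumptions of Sect. 3, except for the way in which the sets $Q_i$ are accessed.

- $Q_i=\{z\in H_i:f_i(z)\le0\}$, where $f_i:H_i\to\mathbb R$ is convex.
- At any $z\in A_i(C)$, an oracle returns $f_i(z)$ and a subgradient of norm at most a known number $L_i>0$.

Replace $C$ by $C/R$, $A_i$ by $L_iRA_i/\varepsilon_i$, and $f_i(z)$ by $\max\{f_i(\varepsilon_iz/L_i),0\}/\varepsilon_i$. We may then assume that $R=L_i=\varepsilon_i=1$ and $f_i\ge0$.

---

**Algorithm 2: Selective relaxed CQ-type algorithm**

**Initialization:** As in Algorithm 1, with $N_i=N'(A_i)$ in (3.4).

**Iterative Step:** As in Algorithm 1, with Step 2 replaced by one oracle call:

$$z=A_ix,\qquad\zeta\in\partial f_i(z),\qquad a=f_i(z),\qquad b=\langle y,z\rangle-f_i(z)-s.$$

---

**Theorem 4.2.** *Under the assumptions of this section, Algorithm 2 either reports correctly that $\Gamma=\emptyset$, or returns $x\in C$ with $f_i(A_ix)\le\varepsilon_i$ for all $i$. The numbers of oracle calls satisfy (3.12) with $N_i=N'(L_iRA_i/\varepsilon_i)$, and hence (3.13) for the weights chosen there.*

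*The same bounds hold when some constraints are given by projections and the others by subgradients, each constraint having its own Step 2 and its own $N_i$.*

*Proof.* The subgradient inequality shows that Step 3 preserves $\Gamma\subseteq X$. Lemma 3.3 uses only that $f_i\ge0$ has a subgradient of norm at most $1$ at each point of $A_i(C)$. Also $a+b\ge1/2$, so $d\ge1/4$. The proofs of deepness and of (3.10) in Lemma 3.5 are unchanged.

It remains to verify (3.11). A primal normal is the image under $A^*/\sqrt N$ of $-\sqrt N\zeta/(\beta d)$. The first component of a dual normal is the image under $A/\sqrt N$ of $-\sqrt Nx/(\beta d)$. Both of these vectors have squared norm at most $16/M$. Since $h(A,\sqrt N)\le N$, Lemma 2.1 gives

$$\Delta(g)\le2N+\frac{16k}M+\log(1+16k\rho^2)$$

in both accounts. As $k\le16\Lambda$ and $\rho\le e^{2N}$, this implies (3.11).

Thus Lemma 3.5 holds for each constraint, whichever oracle it has. The proofs of Lemma 3.6 and Theorem 3.1 then apply without change. $\square$

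For the decomposable problems of [9], this gives a bound for every summand, at the price of additional logarithms.

**Corollary 4.2.** *Let $C$ be a known nonempty closed convex subset of the unit ball. Let $A_i$ be known operators with $\|A_i\|\le1$ and rank $d_i\ge1$, let the $f_i$ be convex and $1$-Lipschitz, and let $0<\varepsilon<1$. Then $\sum_if_i(A_ix)$ can be minimized over $C$ to within $\varepsilon$, using $O(d_i\log^3(2m/\varepsilon))$ value-and-subgradient calls to $f_i$, for all $i$ simultaneously.*

*Proof.* After one call to each function, we may assume that $f_i(0)=0$. For $\lambda\in[-m,m]$, apply Theorem 4.2 on

$$\Big\{(x,t)\in C\times[-1,1]^m:\sum_it_i\le\lambda\Big\}$$

to the constraints $f_i(A_ix)-t_i\le0$, with tolerances $\varepsilon/(2m)$. The $i$-th operator has rank $d_i+1$, so $N_i=O(d_i\log(2m/\varepsilon))$. A run either shows that the minimum exceeds $\lambda$ or gives a point of value at most $\lambda+\varepsilon/2$. Bisection in $\lambda$ needs $O(\log(2m/\varepsilon))$ runs. $\square$

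## 5. LOWER BOUNDS AND EXAMPLES

We now show that the bounds for the individual sets have the right order. It suffices to consider one constraint, since the others can be made vacuous and disclosed to the method.

**Theorem 5.3.** *Let $A:H\to H'$ be a bounded linear operator, and let $R,L,\varepsilon>0$. In each of the following cases there is a finite-dimensional ball $C\subseteq H$ of radius $R$, centred at the origin, with the stated property.*

1. *Suppose that $\dim H'=\infty$. A deterministic method that finds $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ for every closed convex $Q$ meeting $A(C)$ needs at least $N(RA/\varepsilon)/300-1$ projections in the worst case.*
2. *A deterministic method that finds $x\in C$ with $f(Ax)\le\varepsilon$ for every convex $L$-Lipschitz $f$ with $\min_{A(C)}f\le0$ needs at least $N'(LRA/\varepsilon)/300-1$ value-and-subgradient calls in the worst case.*

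*The method may know $A$ and $C$ and may query arbitrary points of $H'$.*

*Proof.* Normalize to $R=L=\varepsilon=1$. In case 1, put $n=N(A)-1$ and $\tau=n$. In case 2, put $n=N'(A)-1$ and $\tau=\sqrt n$. The claims are trivial unless $j=\lfloor n/144\rfloor\ge1$. By minimality, $h(A,\tau)>n$. Set $\theta=6\sqrt j$ in case 1 and $\theta=1$ in case 2. In both cases $4\theta\sqrt j\le\tau/3$.

By the max-min characterization of singular values, there are orthonormal families $(v_l)$ and $(w_l)$, indexed by $l\le\min\{j,\operatorname{rank}A\}$, such that $Av_l=\alpha_lw_l$ with $\alpha_l\ge\sigma_l(A)/2$. Let $C$ be the unit ball of the span of the $v_l$, and let $V$ be the span of the $w_l$. Then $A(C)$ contains the box in $V$ with half-widths $a_l=\sigma_l(A)/(2\sqrt j)$.

*Step 1. A sequence of affine functions.* We adapt the resisting oracle of Nemirovski and Yudin [17]. Coordinate $l$ has a counter $t_l$ and a centre $c_l$, both initially zero. Its current interval has centre $c_l$ and radius $r_l=a_l4^{-t_l}$. Put

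$$\psi_l(u)=2^{-t_l}\big(|u_l-c_l|+r_l/2\big),\qquad u_l=\langle u,w_l\rangle.$$

Call the coordinate *active* if $\min\psi_l=a_l8^{-t_l}/2>\theta$.

Given the $k$-th point $u^k$, choose an active coordinate $l$ maximizing $\psi_l(u^k)$. Let $\xi\in\{-1,1\}$ be a sign of $u^k_l-c_l$, and define

$$\ell_k(u)=2^{-t_l}\big(\xi(u_l-c_l)+r_l/2\big)=\langle g_k,u\rangle+b_k.$$

Then replace $c_l$ by $c_l-3\xi r_l/4$ and increase $t_l$ by one.

The new interval lies in the old one, and $\ell_k\le0$ on it. So all the functions $\ell_k$ are nonpositive at the final centre, which belongs to $A(C)$. Each update decreases $\psi_l$ pointwise. Also, $\ell_k$ is at most the function $\psi_l$ from which it was formed, with equality at $u^k$. Consequently

$$\ell_k(u^k)>\theta,\qquad\ell_{k'}(u^k)\le\ell_k(u^k)\quad(k'>k).\tag{5.14}$$

The procedure can be continued for $T$ moves, where

$$T\ge\frac1{\log8}\sum_{l\le j}\log_+\frac{3\sigma_l(A)}\tau\ge\frac j2.$$

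Indeed, the sum is at least $j\log3$ if $\sigma_j(A)\ge\tau$, and at least $h(A,\tau)>n$ otherwise. Since $j/2\ge(n+1)/300-1$, it suffices to defeat every method making fewer than $T$ calls. We treat the image of its output as one further query.

*Step 2. Subgradient calls.* Answer the $k$-th query $u^k$ with the value and a subgradient of $\max_{l\le k}\ell_l$. By (5.14), all the answers are valid for the final function $f=\max_k\ell_k$. This function is $1$-Lipschitz and is nonpositive at a point of $A(C)$. It exceeds $1$ at the image of the output. This proves case 2.

*Step 3. Projections.* Put $g_0=0$, $d_k=g_k-g_{k-1}$ and $\delta_k=8(\|g_k\|+\|g_{k-1}\|)$. The slopes used in any one coordinate sum to less than $2$. Hence, at every stage,

$$\sum_k\frac{d_k\otimes d_k}{\delta_k}\preceq\frac12\sum_k\frac{g_k\otimes g_k}{\|g_k\|}\prec I,\qquad\sum_k\delta_k<32j.$$

It follows that $\operatorname{diag}(\delta_k)-\operatorname{Gram}(d_k)$ is positive definite. We shall construct vectors $\eta_k\in V^\perp$ with this Gram matrix, and put

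$$\nu_k=g_k+\eta_1+\dots+\eta_k,\qquad\lambda_k(z)=\langle\nu_k,z\rangle+b_k.$$

With $\nu_0=0$, the increments $\nu_k-\nu_{k-1}$ are then orthogonal and have squared norms $\delta_k$. Also $\lambda_k=\ell_k$ on $V$.

When the $k$-th query $z^k$ arrives, write $z^k=u^k+\bar\nu^k+o^k$. Here $u^k\in V$, the vector $\bar\nu^k$ lies in the span of $\nu_1,\dots,\nu_{k-1}$, and $o^k$ is orthogonal to both subspaces. If $z^k\in V$, take $u^k=z^k$. Apply Step 1 to $u^k$.

Choose a unit vector orthogonal to $V$, to $\eta_1,\dots,\eta_{k-1}$ and to $o^1,\dots,o^k$. This is possible because $\dim H'=\infty$. By positive definiteness, the required $\eta_k$ exists in the span of this vector and $\eta_1,\dots,\eta_{k-1}$. By induction, every $\eta_l$ is orthogonal to every $o^k$.

Answer the query with the projection $q^k$ of $z^k$ onto $\{z:\lambda_l(z)\le0,\ l\le k\}$. Then $q^k-u^k$ lies in the span of $\nu_1,\dots,\nu_k,o^k$. For $k'>k$, the vector $\nu_{k'}-\nu_k$ is orthogonal to this span. By (5.14),

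$$\lambda_{k'}(q^k)-\lambda_k(q^k)=\ell_{k'}(u^k)-\ell_k(u^k)\le0.$$

Thus $q^k$ lies in the final polyhedron $Q=\{z:\lambda_l(z)\le0\text{ for all }l\}$, and therefore $q^k=P_Qz^k$.

The set $Q$ contains the final centre, so it meets $A(C)$. The last query $z^k$ is the image of the output and lies in $V$. It satisfies

$$\operatorname{dist}(z^k,Q)\ge\frac{\ell_k(z^k)}{\|\nu_k\|}>\frac{6\sqrt j}{\sqrt{32j}}>1.$$

This proves case 1. $\square$

**Example 5.1.** Table 1 lists the orders of $N(tA)$ and $N'(tA)$ for a fixed operator $A$ as $t\to\infty$. They follow directly from the definitions.

TABLE 1. Cost of one constraint

| Singular values of $A$ | Projections, $N(tA)$ | Subgradients, $N'(tA)$ |
|---|---|---|
| $\sigma_j\asymp1$ | $t$ | $t^2$ |
| $\sigma_j\asymp j^{-\alpha}$, $\alpha>0$ | $t^{1/(1+\alpha)}$ | $t^{2/(1+2\alpha)}$ |
| $\sigma_j\asymp e^{-j}$ | $\log^2t$ | $\log^2t$ |
| rank $d\ge1$ | $d\log t$ | $d\log t$ |

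**Example 5.2.** Consider recovery from two blurred observations, in the spirit of [12, Example 5.2]. Suppose that $\sigma_j(A_1)\asymp1/j$ and $\sigma_j(A_2)\asymp e^{-j}$, and take $R=1$ and $\varepsilon_1=\varepsilon_2=\varepsilon$. Algorithm 1 makes $O(\varepsilon^{-1/2})$ projections onto $Q_1$ and $O(\log^2(1/\varepsilon))$ projections onto $Q_2$. By Theorem 5.3, a deterministic method that projects once onto each set in every step needs order $\varepsilon^{-1/2}$ projections onto $Q_2$ as well, in the worst case.

## CONCLUSION

When $C$ and the operators are known, the constraints of a split feasibility problem can be handled together at nearly their separate oracle costs. For two operators, one algorithm attains both deterministic lower bounds up to absolute constants, provided that the range spaces are infinite-dimensional in the case of projections. For $m$ operators, each set pays at most a further factor $O(\log 2m)$, and the total remains $O(\sum_iN_i)$.

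The results concern oracle calls only. Unlike the stepsize in [12], our parameters use spectral information about the operators, and we make no claim about the arithmetic cost of the auxiliary convex programs. We do not know whether the factor $\log m$ is necessary, or whether randomization can reduce the number of projections.
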